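\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}

\title{The Hellinger entropy of mixtures of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Psi$ be a family of probability densities with polynomial covering numbers, whose convex hull has Hellinger entropy of order at most $\epsilon^{-p}$, up to log-terms. We study the convex hull of the $d$-fold tensor $\Psi\otimes\cdots\otimes\Psi$, the model for $d$ variables that are independent given a latent variable. For $p\ge1$ we show that its Hellinger entropy is, up to log-terms, of order at most $\epsilon^{-p_d}$, where
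$$p_d=p+(1-1/d)\min\{p,2\},$$
and that a single family $\Psi$ attains this exponent for all $d$. The same law governs the minimax rates of density estimation. No smoothness and no upper or lower bounds on the densities are assumed. For $p<1$ we give upper and lower bounds on the worst-case exponent. They do not match, but they show that for $d=2$ the formula fails at every $p<1$. For all $p>0$, the best exponent that is valid in every dimension is $p+\min\{p,2\}$.
\end{abstract}

\noindent\emph{Keywords:} convex hull, entropy, Hellinger distance, minimax rate, mixture model, tensor.

\section{Introduction}\label{intro}

Let $\Psi$ be a family of probability densities and let
$$\Psi^{\otimes d}:=\{(u_1,\ldots,u_d)\mapsto\psi_1(u_1)\cdots\psi_d(u_d):\ \psi_1,\ldots,\psi_d\in\Psi\}.$$
Its closed convex hull $\conv(\Psi^{\otimes d})$ contains the mixtures
$$f(u)=\int\psi_{v_1}(u_1)\cdots\psi_{v_d}(u_d)\,dG(v_1,\ldots,v_d)$$
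with arbitrary mixing distribution $G$. We ask how much larger this model can be than $\conv(\Psi)$.

For the $L_2$-metric, van de Geer \cite{vdG} shows that only the log-terms in her entropy bound depend on $d$, provided $\Psi$ has good nested linear approximations. Her first motivating example is the mixture model above. Rates of density estimation are, however, usually derived from entropy in the Hellinger metric. Near a density $f$ this is an $L_2$-metric with weight $1/f$, and the weight need not be comparable to a product. We show that this changes the exponent, and we determine by how much.

Call $\Psi$ \emph{admissible} if its Hellinger covering numbers are polynomial in $1/\epsilon$. Say that $\Psi$ has \emph{property $E(p)$} if the Hellinger entropy of $\conv(\Psi)$ is of order at most $\epsilon^{-p}$, up to log-terms. Let $\pi_d(p)$ be the infimum of all $s$ such that $\Psi^{\otimes d}$ has $E(s)$ whenever $\Psi$ is admissible and has $E(p)$.

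\begin{theorem}\label{main}
Let $d\ge2$. For $p\ge1$,
\begin{equation}\label{law}
\pi_d(p)=p+\Bigl(1-\frac1d\Bigr)\min\{p,2\}.
\end{equation}
For $0<p<1$,
\begin{equation}\label{small}
2p-\min\Bigl\{\frac pd,\frac{p^2}{1+p}\Bigr\}\ \le\ \pi_d(p)\ \le\ 2p-\frac{p^2}{\max\{d-1+p,2\}}.
\end{equation}
In particular $\sup_d\pi_d(p)=p+\min\{p,2\}$ for all $p>0$, and $\pi_2(p)>3p/2$ for all $p<1$.
\end{theorem}

Conditional independence thus does not remove the curse of dimensionality, but it limits the loss in the exponent uniformly in $d$. For admissible families, $E(p)$ is equivalent to a squared Hellinger minimax risk of order at most $n^{-2/(2+p)}$, up to log-terms (Theorem \ref{equiv}). So Theorem \ref{main} is also a statement about rates.

\begin{example}
Let $\Psi$ be admissible, and suppose its mixtures can be estimated with squared Hellinger risk $n^{-2/3}$. Then mixtures of $d$-fold products can be estimated with risk $n^{-2d/(4d-1)}$, up to log-terms, and this exponent cannot be improved in general. The rate is $n^{-4/7}$ for $d=2$, and it is faster than $n^{-1/2}$ for every $d$. In the same way the rate $n^{-1/2}$ turns into $n^{-d/(3d-1)}$.
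\end{example}

The log-terms in the $L_2$-bound of \cite{vdG} are connected with the small ball problem for the Brownian sheet, which was recently solved in \cite{BNU}. Our question concerns the power of $\epsilon$. The Hellinger entropy of mixtures has mostly been studied for specific kernels; for the Gaussian kernel see \cite{GvdV,JPW,MWY}. For arbitrary finite dictionaries, \cite{CLMQZ} bounds the local Hellinger entropy in terms of the number of densities. The closest work on tensors concerns scale mixtures of uniform densities. Pavlides and Wellner \cite{PW} conjectured a dimension-free exponent for this model, and Kim, Kur and Guntuboyina \cite{KKG} proved it under extra conditions, such as a lower bound on the density or comparability with a product. Theorem \ref{main} describes what can happen for general kernels without such conditions.

\subsection{Organization of the paper}
Section \ref{notation} fixes the notation. Section \ref{overlap} expresses $E(p)$ through the eigenvalues of certain finite matrices. Section \ref{tensors} has the upper bounds of Theorem \ref{main} and Section \ref{extremal} the lower bounds. Section \ref{conclusion} concludes. The proofs are in Sections \ref{proofequiv}--\ref{proofextremal}.

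\section{Notation and definitions}\label{notation}

Densities are taken with respect to a $\sigma$-finite measure, which we omit from integrals, and $0/0:=0$. The Hellinger distance is given by $h^2(f,g):=\int(\sqrt f-\sqrt g)^2$. Recall that $h^2$ is jointly convex and subadditive over products, and is at most $\int|f-g|$ and at most $\int(f-g)^2/f$. We write $N(\epsilon,{\cal F})$ for the Hellinger covering number and ${\cal H}:=\log N$ for the entropy. The minimax risk for $n$ i.i.d.\ observations is
$${\cal R}_n({\cal F}):=\inf_{\hat f}\sup_{f\in{\cal F}}\mathbb E_fh^2(\hat f,f).$$

We let $[m]:=\{1,\ldots,m\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Hilbert--Schmidt norms. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The notation $A\la B$ means $A\le CB\log^C(2+t)$. Here $t$ is $1/\epsilon$ in entropy bounds, $n$ in risk bounds, and $m$ in statements about $m$ densities. Constants may depend on $\Psi$, $p$ and $d$. Throughout,
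$$r:=p/2.$$

\begin{definition}
The family $\Psi$ is \emph{admissible} if $N(\epsilon,\Psi)\lesssim\epsilon^{-V}$, $0<\epsilon\le1$, for some $V>0$. It has \emph{property $E(p)$} if ${\cal H}(\epsilon,\conv(\Psi))\la\epsilon^{-p}$, $0<\epsilon\le1$.
\end{definition}

Polynomial covering numbers are also assumed in \cite{vdG}. If $\Psi$ is admissible, so is $\Psi^{\otimes d}$.

\section{Overlap matrices and entropy of convex hulls}\label{overlap}

\begin{definition}
Let $\psi_1,\ldots,\psi_m$ be densities, not necessarily distinct, and $\phi:=\sum_i\psi_i$. Their \emph{overlap matrix} is
$$K:=\Bigl(\int\frac{\psi_i\psi_j}{\phi}\Bigr)_{i,j\in[m]}.$$
Its eigenvalues are denoted by $\lambda_1(K)\ge\cdots\ge\lambda_m(K)$.
\end{definition}

This matrix does not depend on the dominating measure. It also appears in the study of permutation mixtures \cite{HNW}. We have $K=B^*B$, where $B:\R^m\to L_2$ has columns $\psi_i/\sqrt\phi$. By the Cauchy--Schwarz inequality,
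\begin{equation}\label{mass}
0\le g_i\le\psi_i\ \text{ and }\int g_i\le\eta\ \text{ for all }i\quad\Longrightarrow\quad\bigl\|(g_i/\sqrt\phi)_{i\in[m]}\bigr\|_{\rm op}^2\le\eta.
\end{equation}
In particular $\lambda_1(K)\le1$.

\begin{theorem}\label{equiv}
For admissible $\Psi$ and $p>0$ the following are equivalent.
\begin{itemize}
\item[(i)] $\Psi$ has $E(p)$.
\item[(ii)] ${\cal R}_n(\conv(\Psi))\la n^{-2/(2+p)}$.
\item[(iii)] The overlap matrix of any $m$ members of $\Psi$ has $\lambda_k(K)\la k^{-2/p}$, $k\in[m]$.
\item[(iv)] The overlap matrix of any $m$ members of $\Psi$ has $\lambda_{\lceil m/2\rceil}(K)\la m^{-2/p}$.
\end{itemize}
\end{theorem}

This theorem serves as a tool. Its proof combines known methods: local entropy as in \cite{YB}, a volume estimate, and rounding by extreme points as in \cite{BF}.

\section{Overlap matrices of tensors}\label{tensors}

For $d\ge2$ define
$$p_d:=\begin{cases}2p-p^2/\max\{dp,\ d-1+p,\ 2\},&0<p<2,\\ p+2-2/d,&p\ge2.\end{cases}$$
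For $p\ge1$ this is the right-hand side of (\ref{law}). For $p<1$ it is the upper bound in (\ref{small}).

\begin{theorem}\label{upper}
Suppose $\Psi$ satisfies (iii) of Theorem \ref{equiv}. Then the overlap matrix of any $m$ members of $\Psi^{\otimes d}$ satisfies
$$\lambda_{\lceil m/2\rceil}(K)\la m^{-2/p_d}.$$
\end{theorem}

Applying Theorem \ref{equiv} to $\Psi$ and to $\Psi^{\otimes d}$, we obtain the upper bounds of Theorem \ref{main}.

\begin{corollary}\label{uppercor}
If $\Psi$ is admissible and has $E(p)$, then
$${\cal H}(\epsilon,\conv(\Psi^{\otimes d}))\la\epsilon^{-p_d},\qquad{\cal R}_n(\conv(\Psi^{\otimes d}))\la n^{-2/(2+p_d)}.$$
\end{corollary}

For $p<2$ the proof has three steps. First, after a change of the dominating measure, nested approximations of the kind assumed in \cite{vdG} exist automatically, up to log-terms. Second, we combine them over the $d$ coordinates as in \cite{vdG}. By itself this gives the exponent $2p$. The third and main step, Lemma \ref{purity}, bounds the size of the region where a few components dominate the mixture. It uses that after conditioning on $d-1$ coordinates, the remaining coordinate again follows a mixture of members of $\Psi$.

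\section{Extremal families}\label{extremal}

\begin{theorem}\label{lower1}
For every $p>0$ there is an admissible $\Psi$ with $E(p)$ such that, for every $d\ge1$ and all small $\epsilon$,
$${\cal H}(\epsilon,\conv(\Psi^{\otimes d}))\gtrsim\epsilon^{-p-(1-1/d)\min\{p,2\}}.$$
\end{theorem}

In this family each density has fine detail near its parameter, and it hides the fine detail of densities to its left. In $d$ dimensions, the tensors indexed by an antichain do not hide one another. Antichains are a familiar source of lower bounds for monotone functions, see for example \cite{HWCS}.

\begin{theorem}\label{lower2}
Let $0<p<1$ and $0<s<2p-p^2/(1+p)$. There is an admissible $\Psi$ with $E(p)$ such that $\Psi^{\otimes2}$ does not have $E(s)$.
\end{theorem}

Here the second coordinate carries a factor of low rank, which vanishes on the components that would hide the detail in the first coordinate. We obtain this factor from the nearly orthogonal vectors of Alon and Szegedy \cite{AS}.

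Fixing one factor shows that $\pi_d(p)$ is non-decreasing in $d$. Theorem \ref{main} therefore follows from Corollary \ref{uppercor} and Theorems \ref{lower1} and \ref{lower2}.

\section{Conclusion}\label{conclusion}

For admissible families, the one-dimensional Hellinger rate controls the rate in every dimension. For $p\ge1$ we found the exact worst-case loss in the exponent. It is multiplicative for $p\le2$ and additive for $p\ge2$. The upper bound also covers different families $\Psi_1,\ldots,\Psi_d$ with $E(p)$: apply it to their union, placed on disjoint sample spaces, whose overlap matrices are block diagonal.

We have not determined $\pi_d(p)$ for $p<1$. In that range (\ref{small}) shows that $2p-\pi_d(p)$ is of exact order $p^2$ as $p\downarrow0$ with $d$ fixed, whereas (\ref{law}) would give $p/d$. We made no attempt to optimize the log-terms.

\section{Proof of Theorem \ref{equiv}}\label{proofequiv}

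The implication (iii)$\Rightarrow$(iv) is trivial. The implication (i)$\Rightarrow$(ii) follows from the bound ${\cal R}_n({\cal F})\lesssim\epsilon^2+(1+{\cal H}(\epsilon,{\cal F}))/n$ of Le Cam and Birg\'e \cite{Birge}, valid for all $\epsilon>0$.

\medskip\noindent{\bf (ii)$\Rightarrow$(iii).}
Fix $k$ and let $\lambda:=\lambda_k(K)$. We may assume $\lambda\ge m^{-2/p}$. Let $P$ be the projection on the first $k$ eigenvectors.

Divide $[m]$ into the class where $P_{ii}\le k/m$ and dyadic classes according to the larger values of $P_{ii}$. There are $L\la1$ classes. For one of them, $I$ say, and some $\ell>0$,
$$\sum_{i\in I}P_{ii}\ge k/L,\qquad\max_{i\in I}P_{ii}\le\ell,\qquad|I|\ell\le2k.$$
Let $P_I$ be the coordinate projection. The matrix $PP_IP$ has rank at most $k$, norm at most 1 and trace at least $k/L$. So it has $k'\ge k/(2L)$ eigenvalues that are at least $1/(2L)$. Let $P'$ be the projection on the corresponding eigenvectors, and let $z_i$ be its $i$-th column, viewed in $\R^{k'}$. Then $|z_i|^2\le\ell$ for $i\in I$, and $\sum_{i\in I}z_iz_i^T\succeq{\rm Id}/(2L)$.

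Let $f:=|I|^{-1}\sum_{i\in I}\psi_i$ and $\|g\|_f^2:=\int g^2/f$. For $\sigma\in[-1/4,1/4]^I$ with average $\bar\sigma$, put
$$g_\sigma:=|I|^{-1}\sum_{i\in I}\sigma_i\psi_i,\qquad f_\sigma:=(1-\bar\sigma)f+g_\sigma.$$
The $f_\sigma$ are mixtures lying between $f/2$ and $3f/2$. Among them, $h^2$, $\|\cdot\|_f^2$ and the Kullback--Leibler divergence are therefore equivalent up to absolute constants.

By (ii), the minimax risk is below any fixed small multiple of $\epsilon^2$ for some $n\la\epsilon^{-2-p}$. Fano's inequality shows that an $\epsilon$-separated set of $f_\sigma$'s in a ball of radius $4\epsilon$ has log-cardinality $\lesssim1+n\epsilon^2\la\epsilon^{-p}$. Summing over dyadic scales, the $\epsilon$-entropy of $\{f_\sigma\}$ for $\|\cdot\|_f$ is $\la\epsilon^{-p}$. The same then holds for $\{g_\sigma\}$.

For every $\sigma\in\R^I$, extended by zeros,
$$\|g_\sigma\|_f^2\ge\sigma^TK\sigma/|I|\ge\lambda|P'\sigma|^2/|I|.$$
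So the zonotope $Z:=\sqrt{\lambda/|I|}\sum_{i\in I}[-1/4,1/4]z_i$ also has $\epsilon$-entropy $\la\epsilon^{-p}$. By Hadamard's inequality and the Cauchy--Binet formula,
$$\sum_{S\subset I,\,|S|=k'}|\det(z_i)_{i\in S}|\ge\ell^{-k'/2}\det\Bigl(\sum_{i\in I}z_iz_i^T\Bigr)\ge(2L\sqrt\ell)^{-k'}.$$
Hence ${\rm vol}(Z)^{1/k'}\ge\sqrt\lambda/(4L\sqrt{2k})$. A ball of radius $\epsilon$ has volume at most $(5\epsilon/\sqrt{k'})^{k'}$. For $\epsilon=c\sqrt\lambda L^{-3/2}$, with $c$ a small constant, the entropy of $Z$ is thus at least $k'$. It follows that $k\la\lambda^{-p/2}$.

\medskip\noindent{\bf (iv)$\Rightarrow$(i).}
By convexity of $h^2$ it suffices to cover the mixtures $\sum_iw_i\psi_i$ of an $\epsilon$-net of $\Psi$, of size $N\lesssim\epsilon^{-V}$. Call $i$ active if $w_i\ge\epsilon^2/N$. The active weights fall into $L\la1$ dyadic intervals. If $M\ge2L$ indices are active, some interval $(w/2,w]$ contains $m\ge M/L$ of the active weights. Let $K$ be the overlap matrix of these $m$ densities.

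The vectors $t\in\R^m$ orthogonal to $(1,\ldots,1)$ and to the first $\lceil m/2\rceil-1$ eigenvectors form a space of dimension at least $\lfloor m/2\rfloor$. An extreme point $t$ of its intersection with $\prod_i[-w_i,w_i]$ has $|t_i|=w_i$ for at least $\lfloor m/2\rfloor$ indices. After a possible change of sign, $t_i=-w_i$ for at least $m/6$ indices. Replace $w_i$ by $w_i+t_i$. This gives a mixture with at most $(1-1/(6L))M$ active indices, at squared Hellinger distance at most
$$(2/w)\,t^TKt\le2wm\,\lambda_{\lceil m/2\rceil}(K)\le4\lambda_{\lceil m/2\rceil}(K)\la M^{-2/p}.$$
Repeat this until $M\le M_0$. The number of steps is $\la1$, so the total distance is at most $\epsilon$ for a suitable $M_0\la\epsilon^{-p}$.

Finally, drop the inactive indices, renormalize, and round the weights to $\ell_1$-accuracy $\epsilon^2$. This costs $O(\epsilon)$ in Hellinger distance and leaves at most $(CN/\epsilon^2)^{M_0}$ mixtures.\qed

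\section{Proof of Theorem \ref{upper}}\label{proofupper}

We may assume $m$ is large. Let $x_i=\psi_{i1}\otimes\cdots\otimes\psi_{id}$, $i\in[m]$, be the given tensors, $\phi:=\sum_ix_i$, and $K$ their overlap matrix. Let $\Psi_0$ be the list of the $N:=dm$ factors. For a probability vector $G$ on $\Psi_0$, write $f_G$ for the mixture. Let ${\cal G}$ be the set of those $G$ whose entries are all at least $1/(2N)$. Every probability vector is at most twice an element of ${\cal G}$.

We use Ky Fan's inequality \cite{Fan}: if $\Gamma$ is continuous on ${\cal G}\times{\cal G}$ and concave in its second argument, then
\begin{equation}\label{fan}
\min_{G'\in{\cal G}}\max_{G\in{\cal G}}\Gamma(G',G)\le\max_{G\in{\cal G}}\Gamma(G,G).
\end{equation}

\subsection{The case $p<2$}

\begin{lemma}\label{change}
There is a probability measure $\nu$ dominating $\Psi_0$ with the following property. The $\nu$-density of each $\psi\in\Psi_0$ is at most $4N$ and has an expansion
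$$\psi=\sum_{0\le l\le\log_2N}c_l(\psi)^Te_l,$$
where $c_l(\psi)\in\R^{2^l}$, the $\R^{2^l}$-valued functions $e_l$ do not depend on $\psi$, and
$$|c_l(\psi)|^2\la2^{l(1-2/p)},\qquad\sup_u|e_l(u)|^2\la2^l,\qquad\int e_le_l^Td\nu\preceq2\,{\rm Id}.$$
\end{lemma}

\begin{proof}
Let $\Gamma(G',G):=\tr(A^r)$, where $A$ is the operator $\sum_\psi G_\psi\langle\psi,\cdot\rangle\psi$ on $L_2(1/f_{G'})$. This function is continuous, and it is concave in $G$ because $r<1$.

For $G'=G\in{\cal G}$, split $A$ into $\la1$ terms according to the dyadic size of $G_\psi$. The eigenvalues of each term are at most twice those of the overlap matrix of its class. By (iii) and the subadditivity of $A\mapsto\tr(A^r)$ on positive operators, $\Gamma(G,G)\la1$. So (\ref{fan}) gives a $G'\in{\cal G}$ with $\Gamma(G',G)\la1$ for all probability vectors $G$. Let $\nu_0$ be the measure with density $f_{G'}$, and take densities with respect to $\nu_0$. They are at most $2N$.

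Select members of $\Psi_0$ one at a time, the $k$-th having maximal $L_2(\nu_0)$-distance $\delta_k$ from the span of its predecessors. (This is the greedy algorithm for reduced bases; see \cite{DPW} for its analysis by determinants.) The $\delta_k$ are non-increasing, so the Gram determinant of the first $k$ members is at least $\delta_k^{2k}$. Take $G$ uniform on these members. The inequality of arithmetic and geometric means gives $k(\delta_k^2/k)^r\le\Gamma(G',G)$, that is, $\delta_k^2\la k^{1-2/p}$.

Let $e_l$ consist of the orthonormalized functions with indices $2^l\le k<2^{l+1}$, padded with zeros if needed. The coefficients of each $\psi\in\Psi_0$ then satisfy $|c_l(\psi)|\le\delta_{2^l}$.

With $L$ the number of values of $l$, put
$$w:=1+L^{-1}\sum_l2^{-l}|e_l|^2,\qquad Z:=\int w\,d\nu_0\le2,\qquad d\nu:=(w/Z)\,d\nu_0.$$
Passing to $\nu$ multiplies the densities by $Z/w$. The functions $Ze_l/w$ have the required properties.
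\end{proof}

In the rest of this subsection, densities and integrals refer to $\nu$ and its powers. For $I\subset[m]$ let $x_I(u):=(x_i(u))_{i\in I}$. Define $q\in(2,\infty]$ by $1/q=\max\{1-1/p,0\}$.

\begin{lemma}\label{cross}
For every $I\subset[m]$ there is an orthogonal projection $P$ on $\R^I$, with kernel of dimension at most $m/8$, such that the function $R:=|Px_I|$ satisfies $\|R\|_q\la m^{1-1/p}$.
\end{lemma}

\begin{proof}
Multiplying out the expansions of Lemma \ref{change} gives $x_I=\sum_{\bf l}C_{\bf l}e_{\bf l}$, a sum of $J\la1$ terms. Here $e_{\bf l}=e_{l_1}\otimes\cdots\otimes e_{l_d}$ has $k=2^{l_1+\cdots+l_d}$ components, and the matrix $C_{\bf l}$ satisfies $\|C_{\bf l}\|_F^2\la mk^{1-2/p}$.

Let the kernel of $P$ be spanned by the first $\lfloor m/(8J)\rfloor$ left singular vectors of all the $C_{\bf l}$. Then either $PC_{\bf l}=0$, or $k\ga m$ and $\|PC_{\bf l}\|_{\rm op}^2\la k^{1-2/p}$. In the second case $R_{\bf l}:=|PC_{\bf l}e_{\bf l}|$ satisfies
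$$\|R_{\bf l}\|_\infty\la k^{1-1/p},\qquad\|R_{\bf l}\|_2^2\la mk^{1-2/p}.$$
By interpolation, $\|R_{\bf l}\|_q\la m^{1/q}k^{1-1/p-1/q}\la m^{1-1/p}$. Now sum over ${\bf l}$.
\end{proof}

A \emph{line in direction $j$} is a set on which all coordinates except the $j$-th are fixed. It carries the measure $\nu$.

\begin{lemma}\label{slices}
Let $\sigma_1,\ldots,\sigma_d>0$. A set $E$ with $\nu^d(E)\le\sigma_1\cdots\sigma_d$ is a union of sets $E_1,\ldots,E_d$ such that every line in direction $j$ meets $E_j$ in measure at most $\sigma_j$.
\end{lemma}

\begin{proof}
This is trivial for $d=1$. In general, let $E_d$ be the part of $E$ on those lines in direction $d$ that meet $E$ in measure at most $\sigma_d$. The other lines form a set of $\nu^{d-1}$-measure at most $\sigma_1\cdots\sigma_{d-1}$. Apply induction to this set.
\end{proof}

Define
$$\kappa_I:=|x_I|^2/\phi^2\le1,\qquad b:=d-1+r,\qquad\gamma:=\max\{1,(d+1)r/2\}\le b,$$
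and
$$\Phi(I):=\int(\kappa_I^\gamma\phi^r)^{1/b}.$$

\begin{lemma}\label{purity}
There is a set $I\subset[m]$ with $|I|\ge7m/8$ and $\Phi(I)^b\la m^{r-1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing influential indices.}
Start from $I=[m]$, for which $\Phi(I)\le m$ by Jensen's inequality. As long as deleting some index multiplies $\Phi(I)$ by at most $1-32(\log m)/m$, delete it, but make at most $\lfloor m/8\rfloor$ deletions. If in the end $\Phi:=\Phi(I)\le1/m$, we are done. This is the case when all $\lfloor m/8\rfloor$ deletions were made.

Otherwise, put $\tau:=\gamma/b\le1$ and
$$g_i:=\kappa_I^{\tau-1}(x_i/\phi)^2\phi^{r/b},\qquad i\in I.$$
Then $\sum_{i\in I}\int g_i=\Phi$. By concavity of $t\mapsto t^\tau$,
\begin{equation}\label{light}
\tau\int g_i\le\Phi(I)-\Phi(I\setminus\{i\})\la\Phi/m,\qquad i\in I.
\end{equation}

\emph{Step 2: a homogeneous piece.}
The pairs $(i,u)$ with $g_i(u)<1/(2m^2)$ contribute at most $\Phi/2$ to $\sum_i\int g_i$. We have $g_i\le(x_i/\phi)^{2\tau}\phi^{r/b}$ and $\psi_{ij}\le4N$. So for all other pairs, the numbers $\phi(u)$, $\kappa_I(u)$ and $\psi_{ij}(u_j)$ lie in $[m^{-C},m^C]$.

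Classify these pairs by the dyadic sizes of these numbers. Within each class, classify $u$ by the dyadic size of the number of pairs $(i,u)$ in the class. We obtain a set $\Omega$ of pairs that contributes $\ga\Phi$, on which
$$\phi(u)\asymp\bar\phi,\qquad\kappa_I(u)\asymp\bar\kappa,\qquad a_j\le\psi_{ij}(u_j)<2a_j,\quad j\in[d].$$
Moreover, each $u$ in the projection $A$ of $\Omega$ occurs in between $s$ and $2s$ pairs, for some $s\ge1$. Write
$$a:=a_1\cdots a_d,\qquad\rho:=\nu^d(A),\qquad\omega:=sa/\bar\phi\lesssim1.$$

On $\Omega$ we have $g_i\asymp\bar g:=\bar\kappa^{\tau-1}(a/\bar\phi)^2\bar\phi^{r/b}$. Therefore
$$\rho\bar\kappa^\tau\bar\phi^{r/b}\lesssim\Phi\la s\rho\bar g\lesssim\rho\bar\kappa^\tau\bar\phi^{r/b},$$
and so
\begin{equation}\label{dominant}
\Phi^b\la\rho^b\bar\kappa^\gamma\bar\phi^r,\qquad\bar\kappa\la sa^2/\bar\phi^2=\omega^2/s.
\end{equation}
By (\ref{light}), each section $\{u:(i,u)\in\Omega\}$ has measure $\la\Phi/(m\bar g)\la s\rho/m$.

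Choose $\sigma_j$ proportional to $a_j^{r/(1-r)}$, with $\sigma_1\cdots\sigma_d$ equal to the largest of these measures. Then $a_j^{-r}\sigma_j^{1-r}$ does not depend on $j$, so
\begin{equation}\label{balance}
(a_j^{-r}\sigma_j^{1-r})^d\la a^{-r}(s\rho/m)^{1-r}.
\end{equation}
Apply Lemma \ref{slices} to every section. We find a direction $j$ and a subset $\Omega'$, with at least a fraction $1/d$ of the measure of $\Omega$, whose sections meet every line in direction $j$ in measure at most $\sigma_j$.

\emph{Step 3: the one-dimensional bound on each line.}
Fix the coordinates $y=(u_l)_{l\ne j}$. Let $I_y$ be the set of $i\in I$ with $a_l\le\psi_{il}(u_l)<2a_l$ for all $l\ne j$. Let $B_y:\R^{I_y}\to L_2(\nu)$ have as columns the restrictions of $\one_Ax_i/\sqrt\phi$ to the line.

For $i\in I_y$, the restriction of $x_i$ is $\psi_{ij}$ times a constant $\asymp a/a_j$. Also, $\phi\ge(a/a_j)\sum_{i\in I_y}\psi_{ij}$ on the line. By (iii), the $k$-th squared singular value of $B_y$ is therefore $\la(a/a_j)k^{-1/r}$.

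Let $B'_y$ be $B_y$ with the entries outside $\Omega'$ set to zero. Its non-zero entries are $\asymp a/\bar\phi^{1/2}$. There are at most $2s$ of them at each point, and each column has support of measure at most $\sigma_j$. Hence
$$\|B'_y\|_{\rm op}^2\lesssim s\sigma_ja^2/\bar\phi=\omega\sigma_ja.$$
Integrating over $y$ and using (\ref{dominant}),
$$T:=\int\|B'_y\|_F^2\asymp\rho\omega a,\qquad\int\|B_y\|_F^2\lesssim\rho\bar\kappa\bar\phi\la T.$$

Let $B_{y,k}$ be the best approximation of $B_y$ of rank at most $k\ge0$. Then
$$\|B'_y\|_F^2=\langle B'_y,B_y\rangle\le\sqrt k\,\|B'_y\|_{\rm op}\|B_y\|_F+\|B'_y\|_F\|B_y-B_{y,k}\|_F.$$
Integrate over $y$ and apply the Cauchy--Schwarz inequality. Since $r<1$, this gives
$$T\la(a/a_j)\bigl(k\,\omega\sigma_ja_j+(k+1)^{1-1/r}\bigr).$$
With $k=\lfloor(\omega\sigma_ja_j)^{-r}\rfloor$ we get $\rho\omega\la\omega^{1-r}a_j^{-r}\sigma_j^{1-r}$. Take the $d$-th power, insert (\ref{balance}), and substitute $a=\omega\bar\phi/s$. The result is
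$$\rho^b\,\bar\phi^r\,\omega^{(d+1)r}/s\la m^{r-1}.$$

By (\ref{dominant}), $\omega^{(d+1)r}/s\ga\bar\kappa\,\omega^{(d+1)r-2}$. This is $\ga\bar\kappa^\gamma$: use $\omega\lesssim1$ if $(d+1)r\le2$, and $\omega^2\ga\bar\kappa$ otherwise. The first inequality in (\ref{dominant}) now completes the proof.
\end{proof}

\noindent{\bf Finishing the proof for $p<2$.}
Take $I$ from Lemma \ref{purity}, and then $P$ and $R$ from Lemma \ref{cross}. The range of $P$ has codimension at most $m/4$ in $\R^m$. The compression of $K$ to this range has trace $T_*:=\int R^2/\phi$. By interlacing,
$$\lambda_{\lceil m/2\rceil}(K)\le4T_*/m.$$

Let $D:=\max\{(d-1)p,\ d-1,\ 2-p\}$ and $Y:=(\kappa_I^\gamma\phi^r)^{1/b}$. We have $r+D/2\ge\gamma$ and $R^2/\phi^2\le\kappa_I\le1$. Thus $Y^b\ge(R/\phi)^{2r+D}\phi^r$, which can be written as
$$R^2/\phi\le Y^{b/(D+r)}R^{D/(D+r)}.$$
The choice of $D$ also ensures $b+D/q\le D+r$. So H\"older's inequality applies and gives
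$$T_*^{D+r}\le\Phi(I)^b\|R\|_q^D\la m^{r-1+D(1-1/p)}.$$
Hence $T_*/m\la m^{-(1+D/p)/(D+r)}$. The exponent is $-2/p_d$, because
$$\frac{2(D+r)}{1+D/p}=2p-\frac{p^2}{D+p}=p_d.\eqno\qed$$

\subsection{The case $p\ge2$}

Let $G$ be any probability vector on $\Psi_0$ and let $0<t\le2N$. We claim that
\begin{equation}\label{tail}
\sum_\psi G_\psi\int\psi\,\one\{\psi\ge tf_G\}\la t^{-1/r}.
\end{equation}
To see this, draw $n=\lceil t\rceil$ densities independently from $G$, and let $K'$ be their overlap matrix. By (iii), and since $r\ge1$, we have $\tr(K')/n\la n^{-1/r}$. By Jensen's inequality,
$$\frac{\mathbb E\tr(K')}n\ge\sum_\psi G_\psi\int\frac{\psi^2}{\psi+(n-1)f_G},$$
and this is at least half the left-hand side of (\ref{tail}).

Next apply (\ref{fan}) to $\Gamma(G',G):=\sum_\psi G_\psi\int\psi(\psi/f_{G'})^{1/r}$. For $G\in{\cal G}$ we have $\psi/f_G\le2N$, so (\ref{tail}) gives $\Gamma(G,G)\la1$. We obtain a probability measure $\nu$ for which all densities in $\Psi_0$ satisfy $\psi\le2N$ and $\int\psi^{1+1/r}d\nu\la1$. From now on we use $\nu$ as dominating measure.

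Say that $\psi(u)$ has level 1 if $\psi(u)\le1$, and level $a\in\{2,4,\ldots\}$ if $a/2<\psi(u)\le a$. Under $\psi$, level $a$ has probability $\la a^{-1/r}$.

Draw $i$ uniformly from $[m]$, and then draw $U$ from $x_i$. Let $f:=\phi/m$ and $1\le t\le m$. Fix levels $a_1,\ldots,a_d$ with product $a$. Let $\Pi$ be the probability that $x_i(U)\ge tf(U)$ and that each $\psi_{ij}(U_j)$ has level $a_j$. By conditional independence,
\begin{equation}\label{levels}
\Pi\la a^{-1/r}.
\end{equation}

Let $a_j$ be the largest level, so that $S:=a/a_j\le a^{1-1/d}$. For $y=(u_l)_{l\ne j}$, let $w_i(y):=\prod_{l\ne j}\psi_{il}(u_l)$ if these factors have the prescribed levels, and $w_i(y):=0$ otherwise. Then $w_i\le S$, and the average $\bar w:=\sum_iw_i/m$ has integral $\la S^{-1/r}$.

Let $G_y$ give weight $w_i/(m\bar w)$ to $\psi_{ij}$. On the line through $y$ we have $f\ge\bar wf_{G_y}$. So the event defining $\Pi$ implies $\psi_{ij}\ge(t\bar w/S)f_{G_y}$. By (\ref{tail}) and Jensen's inequality,
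$$\Pi\la\int\bar w\,(t\bar w/S)^{-1/r}\le(S/t)^{1/r}\Bigl(\int\bar w\Bigr)^{1-1/r}\la(S^{1/r}/t)^{1/r}.$$
By (\ref{levels}), $S^{1/r}\la\Pi^{-(1-1/d)}$. Hence $\Pi^{r+1-1/d}\la1/t$, that is, $\Pi\la t^{-2/p_d}$.

There are $\la1$ choices of levels, so $\mathbb P(x_i(U)\ge tf(U))\la t^{-2/p_d}$. Since $x_i/f\le m$ and $p_d>2$,
$$\tr(K)=\mathbb E\bigl[x_i(U)/f(U)\bigr]\la m^{1-2/p_d}.$$
Finally, $\lambda_{\lceil m/2\rceil}(K)\le2\tr(K)/m$.\qed

\section{Proofs for the results of Section \ref{extremal}}\label{proofextremal}

We say that $k$ densities have \emph{private mass} $\lambda$ if there are disjoint sets $E_1,\ldots,E_k$ such that the $i$-th density gives mass at least $\lambda$ to $E_i$, and the others give it mass zero. By the Varshamov--Gilbert bound, for $k\ge2$ there are $e^{ck}$ subsets of $[k]$ of size $\lfloor k/2\rfloor$ with pairwise symmetric differences at least $ck$. The uniform mixtures over these subsets are at squared Hellinger distance at least $c\lambda$. So the convex hull ${\cal F}$ of the $k$ densities satisfies
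\begin{equation}\label{private}
{\cal H}(c'\sqrt\lambda,{\cal F})\ge ck,
\end{equation}
with absolute constants $c,c'>0$.

\subsection{A family attached to a directed graph}

Take a directed graph on $\{0,\ldots,Q-1\}$ with no loops and at least one arc. Suppose every set of vertices that spans no arc has size at most $Q^\delta$, where $\delta\ge0$. Put
$$\beta:=\max\{1,1/r\},\qquad\zeta:=\beta r\ge1,\qquad\eta_l:=Q^{-\beta l}/(2Q).$$

A \emph{box} of level $l\ge0$ is a product of two $Q$-adic subintervals of $[0,1)$, of lengths $Q^{-l}$ and $Q^{-\lfloor\zeta l\rfloor}$. Its \emph{word} is the string of $l$ digits that determines the first interval. The next digit of the first coordinate divides the box into $Q$ \emph{strips} of level $l$. Their common area is denoted by $A_l$. For strips of the same box, write $S\to S'$ if their digits form an arc.

For $\theta\in[0,1)^2$, let $S_l(\theta)$ be the strip of level $l$ that contains $\theta$, and define
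$$\psi_\theta:=\sum_{l\ge0}\ \sum_{S':\,S_l(\theta)\to S'}\frac{\eta_l}{A_l}\one_{S'}.$$
This function has integral at most 1. The remaining mass is put on an extra point $*$. Let $\Psi_1:=\{\psi_\theta\}$. Two parameters in the same box of level $l$ give densities at $L_1$-distance $\lesssim\eta_l$, so $\Psi_1$ is admissible.

\begin{lemma}\label{graph}
The family $\Psi_1$ has $E((1+\delta)p)$.
\end{lemma}

\begin{proof}
We verify (iii). Take $m$ parameters, let $n(S)$ be the number of them in $S$, and let $\phi$ be the sum of their densities. Apart from a term of rank one at $*$, the operator $B=(\psi_i/\sqrt\phi)$ is a sum over levels $l$ and arcs. Each summand is a direct sum, over the boxes of level $l$, of operators of rank at most one. The operator belonging to $S\to S'$ has squared norm
$$\lambda(S,S')=n(S)\frac{\eta_l^2}{A_l^2}\int_{S'}\frac1\phi\le\eta_l.$$

Let $m^{-1/r}\le\lambda\le1$. Removing the term at $*$ and all terms with $\lambda(S,S')>\lambda$ leaves an operator of norm at most $Q^2\sum_l\min\{\lambda,\eta_l\}^{1/2}\la\sqrt\lambda$. It therefore suffices to show that $\la\lambda^{-(1+\delta)r}$ terms are removed.

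Fix an arc, a level $l$ with $\eta_l>\lambda$, and a power of two $n\le m$. There are $\la1$ such choices. Mark a box of level $l$ if its term has $\lambda(S,S')>\lambda$ and $n\le n(S)<2n$. A marked box contains a point at which $\phi\le2n\eta_l^2/(\lambda A_l)$.

Let $U\to U'$ be strips of level $t<l$. Suppose $U'$ contains a marked box and $U$ contains $M$ marked boxes. Then $\phi\ge Mn\eta_t/A_t$ on $U'$, so that
$$M\lesssim(\eta_l/\lambda)Q^{(1+\zeta-\beta)(l-t)}.$$
Trivially also $M\lesssim Q^{(1+\zeta)(l-t)}$. The geometric mean of these bounds, with weights $1/\beta$ and $1-1/\beta$, gives
$$M\le M_t:=C(\eta_l/\lambda)^{1/\beta}Q^{\zeta(l-t)}.$$
Within a box of level $t$, the strips with more than $M_t$ marked boxes therefore span no arc. So there are at most $Q^\delta$ of them.

Let $F_t$ be the largest number of marked boxes in a box of level $t$. Then $F_l\le1$ and
$$F_t\le QM_t+Q^\delta Q^{\lfloor\zeta(t+1)\rfloor-\lfloor\zeta t\rfloor}F_{t+1}.$$
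Iterating, and using $Q^l\le\lambda^{-1/\beta}$ and $\zeta\ge1$, we get
$$F_0\lesssim(l+1)Q^{(\delta+\zeta-1)l}\lambda^{-1/\beta}\la\lambda^{-(\delta+\zeta)/\beta}\le\lambda^{-(1+\delta)r}.\qedhere$$
\end{proof}

For each box $X$ of level $l$, choose a parameter in a strip of $X$ that has an outgoing arc, and call its density $\psi_X$. The construction has the following property.

\begin{itemize}
\item[(P)] The density $\psi_X$ gives mass at least $\eta_l$ to $X$. If it gives positive mass to another box $X'$ of level $l$, then the words $v$ of $X$ and $v'$ of $X'$ differ, and $v_t\to v'_t$ is an arc at the first position $t$ where they do.
\end{itemize}

\subsection{Proof of Theorem \ref{lower1}}

Take $Q=2$ with the single arc $1\to0$. Then $\delta=0$, and $\Psi_1$ has $E(p)$ by Lemma \ref{graph}.

Read words as integers in $\{0,\ldots,2^l-1\}$. Consider the $d$-tuples $(X_1,\ldots,X_d)$ of boxes of level $l$ whose words have a given sum. For a suitable value of the sum there are $k\gtrsim2^{l(d-1+d\zeta)}$ such tuples.

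Suppose $\psi_{X_1}\otimes\cdots\otimes\psi_{X_d}$ gives positive mass to $X'_1\times\cdots\times X'_d$. By (P), for each $j$ either $X'_j=X_j$, or $X'_j$ has a strictly smaller word than $X_j$. As the sums agree, the two tuples coincide. So these $k$ tensors have private mass $\eta_l^d\asymp2^{-ld\beta}$.

Apply (\ref{private}) for every $l$. This gives the entropy lower bound with exponent
$$\frac{2(d-1+d\zeta)}{d\beta}=p+\Bigl(1-\frac1d\Bigr)\min\{p,2\}.\eqno\qed$$

\subsection{Proof of Theorem \ref{lower2}}

Alon and Szegedy \cite{AS} proved the following. For every $C$ there is an $\alpha$ such that, for all large $n$, the space $\R^n$ contains at least $n^C$ non-zero vectors, among any $\alpha+1$ of which two are orthogonal.

Fix $0<\delta<1$. We can thus find unit vectors $z_0,\ldots,z_{Q-1}\in\R^n$, with $n^2\le Q^\delta$, whose orthogonality graph has independence number at most $Q^\delta$. Let $\Psi_1$ be the family attached to this graph, with arcs in both directions. Here $\beta=1/r$ and $\zeta=1$.

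\medskip\noindent\emph{A second family.}
For $l\ge1$ put
$$\Lambda:=Q^l,\qquad J:=\lceil\Lambda^p\rceil,\qquad\xi:=\Lambda^{-\delta/r}/(2l).$$
For words $v,w$ of length $l$, let $\Delta(v,w)$ be their Hamming distance, and let
$$M(v,w):=\prod_{t=1}^l\langle z_{v_t},z_{w_t}\rangle^2\in[0,1].$$
The matrix $M$ has rank at most $n^{2l}\le\Lambda^\delta$, and $\Delta$ has rank at most $lQ$. For $j\in[J]$, let $\chi_{l,v,j}$ give the mass
\begin{equation}\label{chi}
\frac{\xi M(v,w)}{\Lambda}\Bigl(\frac{\one\{j'=j\}}{\Lambda}+\frac{\Delta(v,w)}J\Bigr)
\end{equation}
to the point $(l,w,j')$, for all words $w$ and all $j'\in[J]$. These masses sum to at most $\Lambda^{-\delta/r}$. The rest is put on one extra point, common to all $l$. The resulting family $\Psi_2$ is admissible, since these sums decrease geometrically in $l$ and the number of members per level increases geometrically.

\medskip\noindent\emph{The family $\Psi_2$ satisfies (iii).}
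Take $m$ members and $m^{-1/r}\le\lambda\le1$. Apart from a term of rank one, $B$ is a direct sum over $l$. By (\ref{mass}), only the $\la1$ levels with $\Lambda^\delta\le\lambda^{-r}$ can have squared singular values above $\lambda$. Fix such a level.

The second term in (\ref{chi}) contributes an operator of rank at most $lQ\Lambda^\delta\la\lambda^{-r}$. The first term contributes rank at most $J\Lambda^\delta$, which is at most $2\lambda^{-r}$ if $\lambda\le\xi\Lambda^{-2}$.

If $\lambda>\xi\Lambda^{-2}$, split the first term according to $w=v$ or $w\ne v$. By (\ref{mass}), the part with $w=v$ has squared norm at most $\xi\Lambda^{-2}<\lambda$. For the other part, bound $\phi$ from below by the second term in (\ref{chi}). With $v_i$ the words of the chosen members at this level, its squared Hilbert--Schmidt norm is at most
$$\sum_w\frac{\sum_{i:\,v_i\ne w}\xi^2M(v_i,w)^2\Lambda^{-4}}{\sum_{i:\,v_i\ne w}\xi M(v_i,w)/(\Lambda J)}\le J\xi\Lambda^{-2}.$$
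So the number of its squared singular values above $\lambda$ is at most
$$J\xi\Lambda^{-2}/\lambda\le J(\xi\Lambda^{-2}/\lambda)^r\le2\lambda^{-r}.$$
Altogether, the overlap matrix has $\la\lambda^{-r}$ eigenvalues above $4\lambda$. This proves (iii) for $\Psi_2$.

\medskip\noindent\emph{The tensors.}
Let $\Psi:=\Psi_1\cup\Psi_2$, on disjoint sample spaces. Its overlap matrices are block diagonal. So $\Psi$ is admissible and has $E((1+\delta)p)$.

Fix $l$. For a box $X$ of level $l$ with word $v$, and for $j\in[J]$, consider the tensor $\psi_X\otimes\chi_{l,v,j}$ and the set $X\times\{(l,v,j)\}$. The tensor gives this set mass at least $\eta_l\xi\Lambda^{-2}$. We check that it gives mass zero to the set belonging to any other pair $(X',j')$.

If $X'=X$, this holds because $j'\ne j$ and $\Delta(v,v)=0$. Now let $X'\ne X$ have word $v'$, and suppose $\psi_X$ gives positive mass to $X'$. By (P), $z_{v_t}$ and $z_{v'_t}$ are orthogonal for some $t$. Then $M(v,v')=0$, and the second factor vanishes.

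We have found $\Lambda^2J\ge\Lambda^{2+p}$ tensors with private mass $\asymp\Lambda^{-2-2(1+\delta)/p}/l$. By (\ref{private}), $\Psi^{\otimes2}$ does not have $E(s)$ for any
$$s<\frac{p(2+p)}{1+p+\delta}.$$
Carry out the construction with $p/(1+\delta)$ in place of $p$, so that $\Psi$ has $E(p)$. As $\delta\downarrow0$, the threshold tends to $p(2+p)/(1+p)=2p-p^2/(1+p)$.\qed

\end{document}
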